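# How Much Information Gain Can Hide From an In-Context Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curious agent wants information about its environment, but an in-context learner reports only predictions. Elmoznino et al. (2026) showed that, in general Markov environments, finitely many predictions on the observed trajectory cannot give an unbiased estimate of Bayesian information gain. We ask what remains undetermined when the agent may query every context of every length. For environments with $S$ states, we find the exact answer. The supremal difference in lifetime information gain between two priors with identical predictions is $\log W_S$, where $W_S=5^{(S-2)/2}$ for even $S$ and $W_S=2\cdot5^{(S-3)/2}$ for odd $S$. This is about 1.16 bits per state, and it does not grow with the horizon or the number of actions. All of it comes from irreversible moves. The proof gives a prediction-based reward whose maximizer loses at most this much information, while every method must lose nearly one bit per state in the worst case. For inexact predictors, we give a second reward that needs a context of only twice the episode length and loses $O(S^2)$ nats. At inverse-polynomial accuracy, this is optimal up to logarithmic factors.

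## 1 Introduction

If an agent can predict its environment perfectly in the Bayesian sense, does it know how much it is learning? The standard measure of learning is Bayesian information gain (BIG), the information that an observation carries about the unknown dynamics (Lindley, 1956; Sun et al., 2011). An in-context learner never exposes those dynamics. To compute BIG, it must infer from its own predictions which surprises are ignorance and which are noise.

Elmoznino et al. (2026) studied this problem and found an obstruction. For any finite set of queries, they built two priors that agree on those queries and disagree on BIG. The surprisal and masking rewards they analyze have biases that persist at every step in Markov environments.

Longer queries do separate their two priors, however. This leaves open how much of the obstruction is intrinsic to prediction, and whether its cost to an explorer grows over time. Our contributions are as follows.

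1. We construct a *loop reward*, determined by the predictor alone, whose absolute biases have a bounded sum over an arbitrarily long life. It needs no masking, mixing or posterior consistency.
2. We determine exactly how much information gain can be invisible to a predictor, for every number of states.
3. We deduce the minimax information loss of prediction-based exploration to within a factor of 1.17.
4. We prove horizon-free guarantees for finite contexts, and nearly matching upper and lower bounds for inexact predictors.

## 2 Problem Setting and Notation

**Environment.** We use a Bayes-Adaptive MDP with $S\ge2$ states, a finite set of $A$ actions, and a fixed initial state $s_0$. The transition kernel $p_\theta(y\mid x,a)$ is drawn once from an arbitrary prior $\mu$. A policy $\pi$, which may be randomized and history-dependent, runs for $T$ transitions. Let $h_t=(s_0,a_0,\dots,s_{t-1},a_{t-1})$.

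Logarithms are natural. Entropies and informations given $h_t$ are evaluated at the realized history and averaged over any other conditioning variables.

**Objective.** The stepwise and lifetime information gains are
$$\mathrm{BIG}_t=I(s_t;\theta\mid h_t),\qquad J_\mu(\pi)=\mathbb E\sum_{t=1}^T\mathrm{BIG}_t .$$
By the chain rule, $J_\mu(\pi)$ is the mutual information between $\theta$ and the trajectory. The *regret* of $\pi$ is $\max_{\pi'}J_\mu(\pi')-J_\mu(\pi)$.

**Access to the learner.** An exact in-context learner returns $\rho(y\mid h_t)=\mathbb E[p_\theta(y\mid s_{t-1},a_{t-1})\mid h_t]$ at every possible history. Two priors are *predictively equivalent* if they have the same $\rho$ at all lengths.

An *explorer* is any rule that turns a predictor and a horizon into a policy. This includes maximizing any reward built from masked or counterfactual predictions. It also includes training on episodes sampled from the prior, since $\rho$ determines their law.

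**Definition (Invisible information).** Let $\Delta_S$ be the supremum of $|J_\mu(\pi)-J_{\mu'}(\pi)|$ over all $A$, $T$, $\pi$, and predictively equivalent priors $\mu,\mu'$ on $S$ states.

## 3 Prior Work on Information Gain From Predictions

**Predictive curiosity.** Rewarding surprisal attracts an agent to noise, which motivated learning progress (Schmidhuber, 1991) and rewards based on future predictions (Azar et al., 2019). Other methods use learned noise representations (Jarrett et al., 2022) or explicit ensembles (Joseph et al., 2026). Viteri et al. (2026) compare the maximizers of such objectives by the experiments they can simulate.

The closest work is Elmoznino et al. (2026). They recover BIG asymptotically in experimental design, in part by copying a transition into the context. For Markov environments, they obtain a double limit that assumes mixing and posterior consistency and has no stated rate. Our bounds hold at every horizon without either assumption.

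**Repeated labels.** Predicting several independent labels of one input reveals moments of the posterior. Johnson et al. (2024) and Ahdritz et al. (2024) use this to separate noise from ignorance, and Fong et al. (2023) recover posteriors from imagined future data. In an MDP, the agent may have no way to return to the input. Our main theorem measures the cost of that restriction.

**Mixtures of Markov chains.** Under recurrence, the law of a mixture of Markov chains determines the mixing measure on the visited states (Diaconis and Freedman, 1980; Fortini et al., 2002). The case of our result with no irreversible moves is thus essentially classical. It is also classical that conditioning a transient chain gives a Doob transform with the same loop weights (see Vigon, 2011). We know of no earlier sharp bound on the information that this non-uniqueness can hide.

**Tools.** We use the rank bound on channel capacity (Shannon, 1957), the expression of entropy through the discovery of new symbols (Zhang, 2012), and moment-matching priors from entropy estimation (Jiao et al., 2015; Wu and Yang, 2016).

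## 4 Recovering Information Gain From an In-Context Learner

Section 4.1 defines the loop reward and locates its bias. Section 4.2 shows that the resulting bound is sharp. Section 4.3 restricts the learner's context length and accuracy.

### 4.1 The Loop Reward

A *walk* is an alternating sequence of states and actions. Its weight $p_\theta(w)$ is the product of its transition probabilities. A *loop at $x$* is a walk from $x$ to $x$. Let $\Lambda(x)$ be the list of weights of all loops at $x$, which is a function of $\theta$.

The *class* $C(x)$ consists of $x$ and all states on loops at $x$ of positive weight. A class is *closed* if no action can leave it. Once left, a class is never re-entered. Put $\kappa(C)=1$ if $C$ is closed, and $\kappa(C)=|C|$ otherwise.

Write $\Lambda_t=\Lambda(s_{t-1})$ and $C_t=C(s_{t-1})$. Let $\tilde s_t=s_t$ if $s_t\in C_t$, and $\tilde s_t=\dagger$ otherwise. Let $e_t$ indicate that the class has just been entered, meaning that $t=1$ or $s_{t-2}\notin C_t$. Define the loop reward and an entry bonus by
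$$r^{\rm loop}_t=-\log\rho(s_t\mid h_t)-H(\tilde s_t\mid h_t,\Lambda_t),\qquad b_t=\mathbb E[e_t\log\kappa(C_t)\mid h_t].$$

These formulas mention $\theta$, but loops can be appended to a context as often as we like. If $h_t$ ends in $(x,a)$, then for any loops $\gamma_1,\dots,\gamma_k$ at $x$,
$$\rho\big(\gamma_1\cdots\gamma_k\,(x,a,y)\mid s_0,a_0,\dots,s_{t-1}\big)=\mathbb E\Big[\mathbf 1\{s_t=y\}\prod_{i=1}^k p_\theta(\gamma_i)\Bigm| h_t\Big].\tag{1}$$
The left side is a product of ordinary next-state predictions.

**Lemma 1 (Loops are visible).** *The predictor determines the joint law of $(s_t,\Lambda_t)$ given $h_t$. Consequently, $r_t^{\rm loop}$ and $b_t$ depend on the prior only through $\rho$.*

The proof is in Appendix A.1. To bound the bias, we count routes through the classes, recording where each class is entered and left. Let $\mathrm{Out}(C)$ be the set of states outside $C$ that can be reached from $C$ in one step. Set
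$$W(C)=1\ \text{ if $C$ is closed},\qquad W(C)=|C|\sum_{y\in\mathrm{Out}(C)}W(C(y))\ \text{ otherwise},$$
and write $W(\theta)=W(C(s_0))$. Finally, let $W_S=5^{\lfloor S/2\rfloor-1}\,2^{S\bmod2}$.

**Theorem 2 (Decomposition of $r^{\rm loop}$).** *For every prior, policy and horizon,*
$$\mathbb E[r^{\rm loop}_t\mid h_t]=\mathrm{BIG}_t+\underbrace{H(s_t\mid\tilde s_t,\theta,h_t)}_{\text{destination term }d_t}-\underbrace{I(\tilde s_t;\theta\mid h_t,\Lambda_t)}_{\text{exit term }g_t}.$$
*The two terms are non-negative, and*
$$\mathbb E\sum_{t\le T}g_t\le\mathbb E\sum_{t\le T}b_t,\qquad \mathbb E\sum_{t\le T}(d_t+b_t)\le\mathbb E\log W(\theta)\le\log W_S.\tag{2}$$
*In particular, $\mathbb E\sum_{t\le T}\big|\mathbb E[r_t^{\rm loop}\mid h_t]-\mathrm{BIG}_t\big|\le\mathbb E\log W(\theta)$.*

The proof is in Appendix A.2. The destination term is noise in where an irreversible move lands. The exit term is what the agent learns within a class beyond its loop weights. The main step shows that this is at most $\log|C|$ over an entire stay, however long the stay lasts and however many actions are tried.

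If no trajectory can change class more than $k$ times, induction gives $W(\theta)\le S^{2k}$. The total bias is then at most $2k\log S$, which remains useful for exponentially large state spaces. For $k=0$, the reward is unbiased at every history. This is compatible with the impossibility theorem of Elmoznino et al., because $r^{\rm loop}$ uses infinitely many counterfactual queries.

### 4.2 The Exact Amount of Invisible Information

The return $U(\pi)=\mathbb E\sum_t(r_t^{\rm loop}+b_t)$ depends only on $\rho$ and $\pi$. By (2),
$$J_\mu(\pi)\le U(\pi)\le J_\mu(\pi)+\mathbb E\log W(\theta).\tag{3}$$

**Theorem 3 (Invisible information).** *For every $S\ge2$, we have $\Delta_S=\log W_S$.*

For the upper bound, (3) places $J_\mu(\pi)$ and $J_{\mu'}(\pi)$ in the same interval $[U(\pi)-\log W_S,\,U(\pi)]$. Section 5.1 proves the lower bound using a single action.

**Corollary 4 (Cost of exploring from predictions).** *Every maximizer of $U$ has regret at most $\log W_S\le\frac{S-2}{2}\log5$. Conversely, if $T\ge S-1$, every explorer has regret at least $(1-1/A)(S-2)\log2$ under some prior.*

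Indeed, if $\hat\pi$ maximizes $U$, then $J_\mu(\pi)\le U(\pi)\le U(\hat\pi)\le J_\mu(\hat\pi)+\log W_S$ for all $\pi$. Section 5.2 proves the converse. Over all action sets and horizons, the minimax regret therefore lies between $S-2$ and $1.161(S-2)$ bits.

### 4.3 Finite Contexts and Inexact Predictors

We first keep the predictor exact and limit its context, measured in transitions.

**Theorem 5 (Finite contexts).**

*(a) For all $S,A,T$ and $\varepsilon>0$, there is an $N$ such that $|J_\mu(\pi)-J_{\mu'}(\pi)|\le\log W_S+\varepsilon$ for every $\pi$ whenever the two predictors agree on the first $N$ transitions.*

*(b) An explorer using contexts of length at most $3ST^2$ can guarantee regret at most $S\log S+1$.*

The proof is in Appendix A.4. Part (b) uses signed sums of predictions, which can amplify errors. Our last reward is stable.

Suppose $h_t$ ends in $(x,a)$. Let $\rho$ generate $L$ imagined transitions, the first using action $a$. A second policy $\sigma$, the *skeptic*, chooses the remaining actions. It tries to expose the surprise as noise by repeating $(x,a)$ and obtaining different outcomes. Let $X_1,\dots,X_M$ be the outcomes of $(x,a)$ in this continuation, and set
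$$\Phi=\sum_{k=1}^{M-1}\frac{\mathbf 1\{X_{k+1}\notin\{X_1,\dots,X_k\}\}}{k},\qquad r_t^{\rm skep}=H(\rho(\cdot\mid h_t))-\max_\sigma\mathbb E_{\rho,\sigma}[\Phi\mid h_t].$$

Call a predictor $\hat\rho$ *$\varepsilon$-accurate to length $N$* if, under every policy, its law for the first $N$ transitions is within $\varepsilon$ of the true law in total variation. It need not be Bayesian.

**Theorem 6 (The skeptic reward).** *With an exact predictor, $r_t^{\rm skep}\ge\mathrm{BIG}_t$ at every history, and every policy satisfies*
$$\mathbb E\sum_{t\le T}\big(r_t^{\rm skep}-\mathrm{BIG}_t\big)\le S(S-1)(1+T/L).$$
*If both the reward and the expected return are computed from a predictor that is $\varepsilon$-accurate to length $T+L$, with $\varepsilon\le1$, every maximizer has regret at most*
$$S(S-1)(1+T/L)+6T(3+2\log S)\sqrt\varepsilon .$$

The proof is in Appendix A.3. With an inexact predictor, a nearly quadratic loss is unavoidable, as Section 5.3 shows.

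**Theorem 7 (Limit for inexact predictors).** *There is an absolute constant $c>0$ with the following property. For $S\ge8$, $T\ge S^2$ and $0<\varepsilon\le1/2$, there are two priors with two actions, and one predictor that is $\varepsilon$-accurate for both at all lengths, such that every policy has regret at least $cS^2/\log^2(S/\varepsilon)$ under one of them.*

**Summary.** For $S\ge8$ and $T\ge S^2$, the minimax regret over all action sets obeys these bounds.

| Predictor | Context | Upper bound | Lower bound |
|---|---|---|---|
| Exact | Unlimited | $\frac{S-2}{2}\log5$ | $(S-2)\log2$ |
| Exact | $3ST^2$ | $S\log S+1$ | $(S-2)\log2$ |
| $T^{-2}$-accurate | $2T$ | $O(S^2)$ | $\Omega(S^2/\log^2T)$ |

For comparison, take a known two-state chain that flips with probability $1/4$, so that BIG is zero. By the decompositions of Elmoznino et al., surprisal, $r^{\rm sum}$ and $r^{\rm gap}$ at any fixed gap all accumulate bias linear in $T$. The total bias is zero for $r^{\rm loop}$, and at most 4 nats for $r^{\rm skep}$ with $L=T$.

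## 5 Extremal Environments

We prove the three lower bounds by analyzing three environments.

### 5.1 A Corridor of Two-State Rooms

There is one action, a start state, and an absorbing end state. The other $S-2$ states form an ordered list of rooms of size two, with one room of size one if $S$ is odd. Fix $\delta\in(0,1)$. Inside a room, the chain leaves with probability $\delta$ and otherwise moves to a uniform state of that room. It leaves the start state immediately.

On leaving, the chain scans the later rooms in order. It stops at a room of size $c$ with probability $c^2/(1+c^2)$ and enters at a uniform state. If it stops at none, it moves to the end state. Call this kernel $p$.

The *route* $\omega$ records, for each room, either that it was skipped or its entry and exit states. A room of size two has five possibilities, so there are $W_S$ routes. The records of different rooms are independent. Given the entry state, the exit state copies it with probability $\delta$ and is otherwise uniform. Hence $H(\omega)\to\log W_S$ as $\delta\to0$.

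**Predictive model.** Let $\mu$ be the point mass at $p$. Fix a route $\omega$. Call an edge *allowed* if it stays within a room, stays at the end state, or is one of the connecting edges specified by $\omega$. Almost surely, the route equals $\omega$ exactly when only allowed edges are used.

Let $\phi(x)$ be the probability of using only allowed edges from $x$ onward. Where $\phi(x)>0$, define
$$p_\omega(y\mid x)=\mathbf 1\{(x,y)\text{ allowed}\}\,p(y\mid x)\,\phi(y)/\phi(x).$$
The other rows are never reached and may be chosen arbitrarily. The ratios telescope, so the path law of $p_\omega$ is that of $p$ conditioned on $\omega$. Draw $\omega$ from its law under $p$, and let $\mu'$ be the law of $p_\omega$. Then $\mu$ and $\mu'$ are predictively equivalent.

**Results.** We have $J_\mu=0$. The trajectory eventually reveals its route, so $J_{\mu'}=I(\omega;s_{1:T})\to H(\omega)$ as $T\to\infty$. Letting $\delta\to0$ completes the proof of Theorem 3. ∎

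Both priors satisfy the displayed consistency and mixing conditions (iv) and (vi) of Elmoznino et al. Those authors intend (vi) to exclude absorbing states, and their double-limit argument uses the fact that the distant future alone identifies $\theta$. This example shows that the displayed conditions need such a strengthening.

### 5.2 A One-Way Ladder

Order the states $1,\dots,S$, start at $1$, and make $S$ absorbing. Define $q(\cdot\mid x)$ by scanning $x+1,\dots,S-1$, stopping at each with probability $1/2$, and otherwise moving to $S$. The set of intermediate states visited is uniform, so the path has entropy $(S-2)\log2$.

Under the prior $\mu_i$, action $i$ sends each state $x$ to a fixed hidden successor, drawn independently from $q(\cdot\mid x)$. Every other action samples from $q$ afresh.

**Predictive model.** No state other than $S$ is visited twice. All $A$ priors therefore have the predictor $\rho(\cdot\mid h_t)=q(\cdot\mid s_{t-1})$, and an explorer chooses the same $\pi$ for all of them.

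**Results.** Under $\mu_i$, we have $\mathrm{BIG}_t=\mathbf 1\{a_{t-1}=i\}H(q(\cdot\mid s_{t-1}))$. For $T\ge S-1$, always playing $i$ earns $(S-2)\log2$, and also $\sum_iJ_{\mu_i}(\pi)=(S-2)\log2$. Choosing the smallest summand proves the converse in Corollary 4. ∎

### 5.3 A Short-Lived Table of Coins

For continuous $f$, let $E_m(f)$ be its best uniform approximation error on $[0,1]$ by polynomials of degree at most $m$. We use two classical facts.

- There is a $c_0>0$ with $E_m(x\log x)\ge c_0/m^2$ for all $m\ge1$ (Timan, 1963, §7.5.4).
- There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $m$ and $\int f\,d\nu_0-\int f\,d\nu_1=2E_m(f)$ (see Wu and Yang, 2016).

Take $f$ to be the binary entropy $H_{\rm bin}$, and put $\alpha_b=\int H_{\rm bin}\,d\nu_b$. By rescaling, the best error for $x\log x$ on $[0,1/2]$ is at least $c_0/(2m^2)$. On that interval, the Taylor error of $(1-x)\log(1-x)$ is at most $2^{-m}$. Thus $\alpha_0-\alpha_1\ge c_0/m^2-2^{1-m}$.

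Let $n=\lfloor(S-2)/6\rfloor\ge S/13$. A *table of type $b$* has $n$ row states $i$, $2n$ outcome states $(j,z)$, and $n^2$ hidden coin biases drawn independently from $\nu_b$. In one round, the chain moves from row $i$ to $(j,z)$, where $j$ is uniform and $z$ is a toss of coin $(i,j)$. It then moves to an absorbing state with probability $n^{-2}$, and otherwise to a uniform row.

The environment has one table of each type. The first action selects a table and leads to a uniform row of it. Later actions have no effect, and spare states are unreachable. The two priors differ by swapping the types of the tables.

**Predictive model.** The sequence of coin indices is independent of the biases. After any round, absorption is at least as likely as tossing a specified coin next. A given coin is therefore tossed more than $k$ times with probability at most $2^{-k}$.

Given any index sequence in which no coin appears more than $m$ times, the tosses have the same law under both types. The exact predictor of either prior is thus $n^22^{-m}$-accurate for both, at all lengths.

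**Results.** Let $N_{ij}$ count the tosses of coin $(i,j)$ by time $T$. Let $H_b(k)$ be the joint entropy of $k$ tosses of one type-$b$ coin. Choosing the table of type $b$ earns
$$J_b=\sum_{i,j}\mathbb E\big[H_b(N_{ij})-\alpha_bN_{ij}\big].$$
We have $H_0(k)=H_1(k)$ for $k\le m$, and $|H_0(k)-H_1(k)|\le k$ for all $k$. The tail bound gives $\mathbb E[N_{ij}\mathbf 1\{N_{ij}>m\}]\le(m+2)2^{-m}$. Since $T\ge2n^2$,
$$\sum_{i,j}\mathbb EN_{ij}\ge\sum_{k=0}^{n^2-1}(1-n^{-2})^k\ge n^2/2.$$
For all $m$ above an absolute constant $m_0$, it follows that
$$J_1-J_0\ge n^2\Big(\frac{c_0}{2m^2}-(m+3)2^{-m}\Big)\ge\frac{c_0n^2}{4m^2}.$$
Take $m=\max\{m_0+1,\lceil\log_2(n^2/\varepsilon)\rceil\}$. Under one of the two priors, the policy chooses the worse table with probability at least $1/2$. This proves Theorem 7. ∎

## 6 Discussion and Future Work

In a finite Markov environment, predictions determine lifetime information gain up to an error that does not grow with time. That error arises only where the agent can make moves it cannot undo.

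**Remaining gaps.** The invisible information is determined exactly, but the minimax regret is determined only to within a factor $\frac12\log_25$. We also do not know whether polynomial contexts suffice for regret $O(S)$.

**Computation.** Our results are information-theoretic, and we report no experiments. The loop reward uses infinitely many queries. The skeptic reward can be estimated by sampling, but it contains an inner planning problem. An imperfect skeptic still gives an upper bound on BIG.

**Larger model classes.** Finiteness matters. Simple random walk on the 3-regular tree is a mixture of chains conditioned on their limiting ends, and each step reveals a constant amount about the end (Kaimanovich and Vershik, 1983). Invisible information can therefore grow linearly on infinite state spaces. Partial observation with finitely many hidden states remains open.

## Appendix A: Proofs of the Upper Bounds

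### A.1 Proof of Lemma 1

Given $\theta$, weights multiply under concatenation. Averaging over the posterior gives (1), since choosing $a_{t-1}$ does not change that posterior.

The variable $\Lambda_t$ lies in a countable product of copies of $[0,1]$. By Stone–Weierstrass, polynomials are dense in the continuous functions on this compact space. Equation (1) therefore determines the measure $\Pr(s_t=y,\Lambda_t\in\cdot\mid h_t)$ for every $y$.

The class $C(x)$ is read from the positive entries of $\Lambda(x)$. It is closed exactly when the chain with uniformly random actions returns to $x$ almost surely. This is the condition $\sum_\gamma A^{-|\gamma|}p_\theta(\gamma)=1$, where the sum is over first-return loops. Thus $\tilde s_t$, $e_t$ and $\kappa(C_t)$ are Borel functions of $(h_t,s_t,\Lambda_t)$. ∎

### A.2 Proof of Theorem 2

**Step 1: The identity.** Given $(\theta,h_t)$, the variable $\tilde s_t$ is a function of $s_t$. Hence
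$$H(s_t\mid h_t)=\mathrm{BIG}_t+H(\tilde s_t\mid\theta,h_t)+d_t.$$
Since $\Lambda_t$ is a function of $(\theta,h_t)$, we also have $H(\tilde s_t\mid h_t,\Lambda_t)=H(\tilde s_t\mid\theta,h_t)+g_t$. Subtracting gives the decomposition.

**Step 2: Loop weights fix a class up to a Doob transform.** Fix a state $x$ and a value $\lambda$ of $\Lambda(x)$, with class $C$. Let $p_0$ be a reference kernel with these loop weights, and let $p_\theta$ be any other.

For each $y\in C$, choose walks $w_y$ from $x$ to $y$ and $v_y$ from $y$ to $x$ such that $w_yv_y$ has positive weight. Take both empty for $y=x$. Put
$$f(y)=\frac{p_\theta(w_y)}{p_0(w_y)}=\frac{p_0(v_y)}{p_\theta(v_y)},$$
so that $f(x)=1$. The two kernels give equal weight to the loop $w_y\,(y,a,y')\,v_{y'}$. Therefore
$$p_\theta(y'\mid y,a)=p_0(y'\mid y,a)\,f(y')/f(y)\qquad(y,y'\in C).\tag{4}$$
The same $f$ serves every action.

If $C$ is closed, summing (4) over $y'$ shows that $f$ is harmonic for the irreducible uniform-action chain of $p_0$ on $C$. The maximum principle then gives $f\equiv1$.

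**Step 3: One stay reveals at most $\log\kappa(C)$ beyond its loops.** Fix $t_0\le T$. Condition on $\eta=(s_0,a_0,\dots,s_{t_0-1})$, ending at $x$, and on $\Lambda_{t_0}=\lambda$. Let
$$Z=(a_{t_0-1},\tilde s_{t_0},a_{t_0},\tilde s_{t_0+1},\dots),$$
stopped at the first $\dagger$ or at time $T$. Write $\pi(\cdot)$ for the product of the action probabilities along this continuation, which does not depend on $\theta$.

By (4), a walk $w$ within $C$ from $x$ to $y$ that lasts until time $T$ has probability $\pi(w)p_0(w)f(y)$. A shorter such walk followed by action $a$ and then $\dagger$ has probability
$$\pi(w,a)\,p_0(w)\Big[f(y)-\sum_{y'\in C}p_0(y'\mid y,a)f(y')\Big].$$
Both expressions are linear in $f$. The laws $Q_\theta$ of $Z$ therefore span a space of dimension at most $\kappa(C)$.

Let $K$ be the polytope of probability vectors in this span. It has dimension $k\le\kappa(C)-1$. Let $\bar Q$ be its centroid. The Minkowski–Radon theorem states that a $k$-dimensional convex body with centroid $\bar Q$ satisfies $\bar Q-K\subseteq k(K-\bar Q)$ (Bonnesen and Fenchel, 1934).

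For $k\ge1$, it follows that $\bar Q+(\bar Q-Q_\theta)/k$ is non-negative, so $Q_\theta\le(k+1)\bar Q$ coordinatewise. The same inequality is trivial for $k=0$. Hence
$$I(\theta;Z\mid\eta,\lambda)\le\mathbb E\big[D_{\rm KL}(Q_\theta\Vert\bar Q)\mid\eta,\lambda\big]\le\log\kappa(C).\tag{5}$$

**Step 4: Summing over stays.** The event $y\in C(x)$ can be read from either $\Lambda(x)$ or $\Lambda(y)$. On this event, each list is a Borel function of the other. Indeed, for a loop $\gamma$ at $y$,
$$p_\theta(\gamma)=p_\theta(w_y\gamma v_y)/p_\theta(w_yv_y),$$
where $w_yv_y$ is the first suitable loop in a fixed enumeration. The reverse direction is symmetric.

Thus, throughout the stay, conditioning on $(h_t,\Lambda_t)$ is the same as conditioning on $(h_t,\Lambda_{t_0})$. Let $G_t$ be the information between $\tilde s_t$ and $\theta$ at the realized $(h_t,\Lambda_t)$, so that $g_t=\mathbb E[G_t\mid h_t]$. Actions carry no information given the past, so the chain rule yields
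$$I(\theta;Z\mid\eta,\lambda)=\mathbb E\Big[\sum_{t=t_0}^T\mathbf 1\{s_{t_0-1},\dots,s_{t-1}\in C\}\,G_t\Bigm|\eta,\lambda\Big].$$
Multiply by $e_{t_0}$, which is a function of $(\eta,\lambda)$. Apply (5), take expectations, and sum over $t_0$. Each $t$ belongs to exactly one stay, so $\mathbb E\sum_tg_t\le\mathbb E\sum_tb_t$.

**Step 5: Destinations telescope.** Fix $\theta$, and put $V(C)=W(C)/\kappa(C)\ge1$. For a class that is not closed, $y\mapsto W(C(y))/V(C)$ is a probability distribution on $\mathrm{Out}(C)$. Entropy is at most cross-entropy, so
$$\mathbb E\,d_t\le\mathbb E\Big[\mathbf 1\{\tilde s_t=\dagger\}\log\frac{V(C_t)}{W(C(s_t))}\Big].$$
Let $D_1,\dots,D_k$ be the classes crossed by $s_0,\dots,s_T$. Then $\mathbb E\sum_t(d_t+b_t)$ is at most the expectation of
$$\sum_{i<k}\log\frac{V(D_i)}{W(D_{i+1})}+\sum_{i\le k}\log\kappa(D_i)=\log\frac{W(D_1)}{V(D_k)}\le\log W(\theta).$$

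**Step 6: Counting routes.** Now list all classes reachable from $s_0$ as $D_1,\dots,D_n$, in an order such that transitions only go forward. Then $D_1=C(s_0)$ and $D_n$ is closed. If $n=1$, then $W(\theta)=1$.

Otherwise, put $c_i=|D_i|$ and $R_i=\sum_{j\ge i}c_jW(D_j)$. We have $R_n=c_n$, and $W(D_i)\le c_iR_{i+1}$ for $i<n$. Hence $R_i\le(1+c_i^2)R_{i+1}$, and
$$W(\theta)\le c_1c_n\prod_{1<i<n}(1+c_i^2).$$

Let $F(c)=5^{\lfloor c/2\rfloor}2^{c\bmod2}$. Since $4\le5$, we have $F(c)F(c')\le F(c+c')$. In particular, $F(c+1)\ge2F(c)$, and so $c\le F(c-1)$.

Moreover, $1+c^2\le F(c)$. Equality holds for $c=1,2$, and from $c=2$ onward the left side at most doubles at each step. Therefore
$$W(\theta)\le F\Big(\sum_ic_i-2\Big)\le F(S-2)=W_S.\qquad∎$$

### A.3 Proof of Theorem 6

**Step 1: No skeptic overestimates the noise.** Sampling a continuation from $\rho$ is equivalent to drawing $\theta$ from the posterior and sampling from $p_\theta$. Condition on $(\theta,h_t)$, and let $q=p_\theta(\cdot\mid x,a)$.

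Draw the outcomes of successive uses of $(x,a)$ in advance, as an infinite i.i.d. sequence with law $q$. Any skeptic sees an initial segment of it. The terms of $\Phi$ are non-negative, so
$$\mathbb E[\Phi\mid\theta,h_t]\le\sum_{y:q_y>0}q_y\sum_{k\ge1}\frac{(1-q_y)^k}{k}=H(q).\tag{6}$$
Averaging over $\theta$ gives $r_t^{\rm skep}\ge\mathrm{BIG}_t$.

**Step 2: A skeptic that replays the policy.** Fix $\pi$. An *excursion* runs $\pi$ from $h_t$ until the first $t'\in[t,T]$ with $s_{t'}=x$. It *fails* if there is no such time. Give it cost $c=1$ if it fails, and $c=(t'-t+1)/L$ otherwise.

After each success, the skeptic resets the input of $\pi$ to $h_t$ and plays $a$ again. The context of $\rho$ is not reset. Given $(\theta,h_t)$, these excursions can be drawn in advance as an infinite i.i.d. sequence, with first outcomes $X_i$ and costs $c_i$.

If $c_1+\dots+c_k<1$, the skeptic sees $X_{k+1}$ within $L$ transitions. The indicator that it misses $X_{k+1}$ is therefore at most $c_1+\dots+c_k$. Comparing with the full series in (6), with all expectations given $(\theta,h_t)$,
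$$\begin{aligned}H(q)-\mathbb E\Phi&\le\sum_{y:q_y>0}\sum_{k\ge1}\frac{q_y}{k}\,\mathbb E\big[(c_1+\dots+c_k)\mathbf 1\{X_1,\dots,X_k\ne y\}\big]\\&=\sum_{y:q_y>0}\mathbb E[c_1\mathbf 1\{X_1\ne y\}]\sum_{k\ge1}q_y(1-q_y)^{k-1}\\&\le(S-1)\,\mathbb Ec_1 .\end{aligned}$$

**Step 3: Charging the real trajectory.** Given $(\theta,h_t)$, the real continuation begins with an excursion of the same law. For each state $x$, the successful real excursions from $x$ occupy disjoint time intervals, and at most one excursion from $x$ fails. Their costs sum to at most $T/L+1$. Summing over states proves the bias bound.

**Step 4: Prediction error.** Let $\tau_t$ be the largest total variation distance, over skeptics, between the continuations of $h_t$ under $\rho$ and $\hat\rho$. Consider the policy that follows $\pi$ through $h_t$ and then uses a maximizing skeptic. The mean distance between conditional laws is at most the distance between joint laws plus the distance between marginals. Accuracy therefore gives $\mathbb E\tau_t\le2\varepsilon$.

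At most $S-1$ terms of $\Phi$ are nonzero, so $0\le\Phi\le1+\log S$. By coupling and Fano's inequality, distributions at distance $\tau$ have entropies within
$$\tau\log S+H_{\rm bin}(\tau)\le\tau\log S+2\sqrt\tau.$$
The reward at time $t$ thus changes by at most $(3+2\log S)\sqrt{\tau_t}$.

Taking the outer expectation under $\hat\rho$ changes the return by at most a further $T(1+2\log S)\varepsilon$. In total, every policy's return changes by at most $3T(3+2\log S)\sqrt\varepsilon$. The argument for Corollary 4, with this error counted twice, gives the regret bound. ∎

### A.4 Proof of Theorem 5

**Part (a).** The set of priors is weakly compact, and the set of horizon-$T$ policies is compact. The quantity $J_\mu(\pi)$ is the trajectory entropy minus its mean entropy given $\theta$, so it is jointly continuous in $(\mu,\pi)$.

If the claim failed for every $N$, a subsequence of counterexamples would converge. The probability of each finite trajectory is continuous in the prior, so the two limiting priors would be predictively equivalent. Their gap would be at least $\log W_S+\varepsilon$, contradicting Theorem 3.

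**Part (b).** Fix $\pi$, $h_t$ and $\theta$, and use the excursions and the law $q$ of Appendix A.3. Let $u_y$ and $v_y$ be the probabilities that an excursion begins with outcome $y$ and succeeds or fails, respectively. Thus $q_y=u_y+v_y$.

Put $\beta_t=\sum_yv_y$ and $\hat q_y=u_y+\beta_t/S$. Then $\hat q$ is a probability vector. With $K=2ST$, define
$$\Psi_t=\sum_yq_y\sum_{k=1}^K\frac{(1-\hat q_y)^k}{k}.$$

Each $u_y$ is a linear combination of weights of loops at $x$ of length at most $T$, with coefficients determined by $\pi$ and $h_t$. Also $\beta_t=1-\sum_yu_y$. By (1), $\mathbb E[\Psi_t\mid h_t]$ can be computed from contexts of length at most $T+KT\le3ST^2$.

The untruncated series equals $H(q)+D_{\rm KL}(q\Vert\hat q)$. By the log-sum inequality,
$$0\le D_{\rm KL}(q\Vert\hat q)\le\sum_{y:v_y>0}v_y\log\frac{Sv_y}{\beta_t}\le\beta_t\log S.$$
The omitted tail is non-negative and at most $K^{-1}\sum_{y:q_y>0}q_y/\hat q_y$. This is at most $2S/K$, because the terms $u_y/\hat q_y$ and the terms $v_y/\hat q_y$ each sum to at most $S$. Consequently,
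$$H(q)-1/T\le\Psi_t\le H(q)+\beta_t\log S.$$

At most $S$ real excursions fail, so $\mathbb E\sum_t\beta_t\le S$. The objective $\mathbb E\sum_t[H(\rho(\cdot\mid h_t))-\Psi_t]$ therefore lies in $[J_\mu(\pi)-S\log S,\ J_\mu(\pi)+1]$. It is continuous in $\pi$ and computable from the permitted contexts. Any maximizer has regret at most $S\log S+1$. ∎
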